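# Measuring additivity by kernel based methods – optimal error exponents under fixed alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast error probabilities can decay when the $L^2$ distance between a regression function and the additive model is estimated or compared with a tolerance. The predictor has a continuous positive density on a cube, and the response has sub-Gaussian conditional distributions depending continuously on the predictor. The minimum of the smooth backfitting criterion is shown to attain Bahadur's large deviation bound for consistent estimators in both tails, at every such distribution and every point of continuity of the bound. The same holds for the distance from any other class of continuous functions. For the additive model the bound for the upper tail is calculated and has at most one discontinuity. Apart from this point, we obtain a test for approximate additivity whose type II error exponent cannot be improved by any test valid for the same distributions.

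For normal errors, four established kernel statistics do not share this property. With the marginal integration fit their exponent is zero. With constant variance and an arbitrary bounded fit, one of them still has exponent zero, and for product kernels each of the others has an error exponent which decays at least geometrically with the dimension.

AMS Subject Classification: 62G10, 62G20, 60F10

Keywords and Phrases: Additive models, precise hypotheses, large deviations, Hodges–Lehmann efficiency, smooth backfitting, marginal integration

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^d$ and $d\ge2$, and let $m(x)=E[Y|X=x]$. The leading example is the regression model

$$Y=m(X)+\sigma(X)\varepsilon \tag{1.1}$$

with a standardized error $\varepsilon$ independent of $X$. For large $d$ it is customary to work under the hypothesis of additivity

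$$H_0:\ m(x)=\sum_{\ell=1}^d a_\ell(x_\ell), \tag{1.2}$$

which restores the one dimensional rate of estimation [see Stone (1985)].

Dette and von Lieres und Wilkau (2000) stressed that a failure to reject (1.2) does not justify this model. For a measure of additivity $M^2$ and a tolerance $\eta>0$ they proposed the precise hypotheses

$$H:\ M^2>\eta\qquad\text{against}\qquad M^2\le\eta , \tag{1.3}$$

which we call the validation problem. They proved asymptotic normality of four kernel statistics under fixed alternatives and used the normal limit to approximate the type II error. Their comparison favoured the empirical $L^2$ distance between the Nadaraya–Watson and the marginal integration estimator.

Under a fixed alternative, however, an error requires a deviation of the order of $\sqrt n$ standard deviations. A central limit theorem does not describe such events, and it says nothing about tests outside the given list. In this paper we determine the best exponential rate of the type II error and a statistic which attains it. Assuming a continuous positive design density and continuously varying sub-Gaussian conditional distributions, we obtain the following results.

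- One kernel statistic has optimal large deviations among all consistent estimators of the $L^2$ distance from the model, at all points of continuity of the optimal exponent (Theorem 3.1). It uses no knowledge of the design or the error distribution, and no derivatives are required. The model may be any class of continuous functions.
- For the additive model we calculate the optimal exponents for (1.3) and, if the responses are unbounded in both directions, for (1.2) (Theorem 3.2 and Corollary 3.3). For homoscedastic normal errors and Hölder continuous regressions we also find how fast $\eta$ may tend to zero before the optimal exponent for (1.3) is lost (Theorem 3.5).
- For normal errors, all four statistics of Dette and von Lieres und Wilkau (2000) have exponent zero in the validation problem (Theorem 3.6). A bounded fit in place of marginal integration does not repair them in high dimension (Theorem 3.7, for constant variance and product kernels). With the product Epanechnikov kernel, the recommended statistic then attains at most the fraction $4(2/3)^d$ of the optimal exponent at an additive regression.

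The lower bounds rest on a classical change of measure [see Bahadur, Zabell and Gupta (1980)]. The issue is their attainment, which can fail even in parametric families [see Kester and Kallenberg (1986)]. Optimality of tests in the sense of Hodges and Lehmann (1956) was studied by Kallenberg and Kourouklis (1992) and, for finitely many moment conditions, by Canay and Otsu (2012) [see also Kitamura (2001)]. Arguments based on Sanov's theorem in the weak topology do not cover (1.3), because in this topology a rapidly oscillating interaction cannot be told from noise.

Louani (2000) and Lei (2006) treat large deviations of kernel density estimates in $L^1$, and the latter proves a Bahadur efficiency property. For large deviations of local regression estimates see Louani and Ould Maouloud (2007). Later comparisons of kernel tests concern local alternatives [see Hong and Lee (2013) or Chatla (2022)], and Kania, Manole, Wasserman and Balakrishnan (2025) study separation rates for hypotheses with a tolerance. We know of no earlier result on optimal exponents for (1.3). Our proof borrows the device of a partition with $o(n)$ cells from Tusnády (1977) and Barron (1989).

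Section 2 defines the statistics and Section 3 contains the results. The proofs are given in the appendix.

## 2 Kernel statistics revisited

Let $\mathcal A$ be a nonempty set of continuous functions on $\mathcal X$. For a density $p$ and a function $u$ put

$$\|u\|_p^2=\int u^2p,\qquad M(p,u)=\inf_{a\in\mathcal A}\|u-a\|_p . \tag{2.1}$$

If a distribution $P$ has design density $f$ and regression $m$, we write $M(P)=M(f,m)$.

The *additive model* is the set of all continuous additive functions. In this case $M(P)$ is the distance of $m$ from its orthogonal projection in $L^2(f)$ onto $L^2_{add}$, the space of sums of square integrable univariate functions. Other choices of $\mathcal A$ give the explained variance, the importance of a group of predictors, or the lack of fit of a parametric or monotone model.

Let $L$ be a continuous probability density which is supported in $[-1,1]^d$, is even in each coordinate and satisfies $L(0)>0$. For $0<g\le1$ put $L_g=g^{-d}L(\cdot/g)$. We correct for the boundary by reflection, that is

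$$W(x,z)=\sum_{z'}L_g(x-z'),$$

where the sum extends over the $3^d$ choices $z'_\ell\in\{z_\ell,-z_\ell,2-z_\ell\}$. Then $W$ is symmetric and integrates to one over $\mathcal X$ in each argument. It vanishes for $|x-z|>g$, where $|\cdot|$ is the maximum norm. With $0/0=0$ define

$$\hat f(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad \hat m(x)=\frac{\sum_iW(x,X_i)Y_i}{\sum_iW(x,X_i)},$$

$$T_n=M^2(\hat f,\hat m)=\inf_{a\in\mathcal A}\int_{\mathcal X}(\hat m-a)^2\hat f . \tag{2.2}$$

For the additive model this is the minimal value of the smooth backfitting criterion of Mammen, Linton and Nielsen (1999). By Jensen's inequality

$$\int\hat m^2\hat f\le\frac1n\sum_{i=1}^nY_i^2 \tag{2.3}$$

for every position of the design points.

Now let $\tilde m$ be the ordinary Nadaraya–Watson estimator with kernel $L_g$, and let $\hat m_0$ be a fit of the additive model. Put $\hat e_i=Y_i-\hat m_0(X_i)$ and $\hat d_i=Y_i-\tilde m(X_i)$. With constant weight function, the four statistics mentioned in the introduction are

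$$\begin{aligned}
T_{0,n}&=\frac1{n(n-1)}\sum_{i\ne j}L_g(X_i-X_j)\hat e_i\hat e_j, & T_{1,n}&=\frac1n\sum_i(\hat e_i-\hat d_i)^2,\\
T_{2,n}&=\frac1n\sum_i\hat e_i(\hat e_i-\hat d_i), & T_{3,n}&=\frac1n\sum_i(\hat e_i^2-\hat d_i^2).
\end{aligned}$$

They go back, respectively, to Zheng (1996), to Härdle and Mammen (1993) and González Manteiga and Cao (1993), to Gozalo and Linton (2001), and to Dette (1999).

Dette and von Lieres und Wilkau (2000) take for $\hat m_0$ the marginal integration estimator of

$$\Pi m(x)=\sum_{\ell=1}^d\int m(x_\ell,z_{\underline\ell})f_{\underline\ell}(z_{\underline\ell})\,dz_{\underline\ell}-(d-1)\int mf .$$

Here $z_{\underline\ell}$ is $z$ without its $\ell$-th coordinate and $f_{\underline\ell}$ is the corresponding marginal density. The associated measures of additivity are

$$\tilde M_j^2(P)=\int(m-\Pi m)^2f^j,\qquad j=1,2 .$$

For independent predictors $\tilde M_1=M$. Consider model (1.1) with smooth $f>0$, smooth nonadditive $m$, continuous $\sigma$ and $E\varepsilon^4<\infty$. Under their conditions on the kernels and bandwidths, Theorems 3.2 and 3.5 of that paper give

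$$T_{0,n}\to\tilde M_2^2(P),\qquad T_{i,n}\to\tilde M_1^2(P)\quad(i=1,2,3) \tag{2.4}$$

in probability.

The statistic $T_n$ differs from $T_{1,n}$ in two respects. It uses the orthogonal projection, and it integrates against $\hat f$ instead of summing over the design points. Both differences turn out to matter.

## 3 Main results and a comparison

Let $\Lambda_x(t)=\log E[e^{tY}|X=x]$ and $\Lambda_x^*(u)=\sup_t\{tu-\Lambda_x(t)\}$. We denote by $\mathcal P$ the class of all distributions satisfying the first two of the following assumptions.

**(A1)** $X$ has a continuous positive density $f$ on $\mathcal X$.

**(A2)** There are a constant $\kappa$ and an increasing function $\omega>0$ on $(0,\infty)$ with $\omega(0+)=0$ such that for all $x\ne z$ and all $t$
$$|\Lambda_x(t)|\le\kappa(1+t^2),\qquad|\Lambda_x(t)-\Lambda_z(t)|\le\omega(|x-z|)(1+t^2).$$

**(A3)** The bandwidth satisfies $g\to0$ and $ng^d/\log n\to\infty$.

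Assumption (A2) holds in model (1.1) if $m,\sigma$ are continuous and $\varepsilon$ is sub-Gaussian. It also holds for bounded responses with weakly continuous conditional distributions, in particular for binary regression with continuous $m$. The next assumption is used only where it is mentioned.

**(A4)** Every conditional distribution of $Y$ is unbounded from above and from below.

Let $K(Q,P)=\int\log(dQ/dP)\,dQ$ be the Kullback–Leibler divergence. For $P\in\mathcal P$ and $\eta>0$ define

$$\begin{aligned}J^+(\eta)&=\inf\{K(Q,P):Q\in\mathcal P,\ M^2(Q)>\eta\},\\ J^-(\eta)&=\inf\{K(Q,P):Q\in\mathcal P,\ M^2(Q)<\eta\}.\end{aligned} \tag{3.1}$$

These are monotone functions with values in $[0,\infty]$, so they have at most countably many discontinuities. Part (i) of the following theorem is Bahadur's bound, and part (ii) is our main result.

**Theorem 3.1.** *Let $\mathcal A$ be any nonempty set of continuous functions, let $P\in\mathcal P$ and $\eta>0$.*

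*(i) If $U_n\to M^2(Q)$ in probability under every $Q\in\mathcal P$, then*
$$\liminf\frac1n\log P(U_n>\eta)\ge-J^+(\eta),\qquad\liminf\frac1n\log P(U_n<\eta)\ge-J^-(\eta).$$

*(ii) Under (A3) the statistic $T_n$ is consistent in this sense, and for every sequence $c_n\to\eta$*
$$\lim\frac1n\log P(T_n\ge c_n)=-J^+(\eta),\qquad\lim\frac1n\log P(T_n\le c_n)=-J^-(\eta),$$
*provided that the function on the respective right hand side is continuous at $\eta$.*

For the additive model the exponents can be evaluated. For $\lambda\ge0$ and $a\in L^2_{add}$ put

$$h_{\lambda,a}(x)=\sup_{u\in\mathbb R}\{\lambda(u-a(x))^2-\Lambda_x^*(u)\},\qquad\psi(\lambda,a)=\log\int e^{h_{\lambda,a}}f,$$

$$\Psi(\eta)=\sup_{\lambda\ge0,\ a\in L^2_{add}}\{\lambda\eta-\psi(\lambda,a)\},\qquad\eta^*=\sup\{\eta:\Psi(\eta)<\infty\}.$$

**Theorem 3.2.** *Let $\mathcal A$ be the additive model, let $P\in\mathcal P$ and $\eta>0$.*

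*(i) If $\eta\ne\eta^*$, then $J^+(\eta)=\Psi(\eta)$ and $J^+$ is continuous at $\eta$. Under (A4) we have $\eta^*=\infty$.*

*(ii) $J^+(\eta)>0$ if $\eta>M^2(P)$, and $J^-(\eta)>0$ if $\eta<M^2(P)$.*

*(iii) Under (A4),*
$$J^-(0+)=E_0:=-\log\sup_{a\in\mathcal A}\int e^{-\Lambda_x^*(a(x))}f(x)\,dx .$$

We call a sequence of tests *valid* on a set of distributions if, under each of them, the upper limit of the probability of rejection is less than one. Every test of asymptotic level $\alpha<1$ is valid. The probability of a type II error is denoted by $\beta_n(P)$.

**Corollary 3.3.** *Let $\mathcal A$ be the additive model, let $P\in\mathcal P$ and assume (A3).*

*(i) Reject $H$ in (1.3) if $T_n<c_n$, where $c_n\to\eta$. The type I error of this test tends to zero under every $Q\in\mathcal P$ with $M^2(Q)>\eta$. If $M^2(P)<\eta$ and $\eta\ne\eta^*$, then*
$$\frac1n\log\beta_n(P)\to-\Psi(\eta)<0 ,$$
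*while every test valid on this null hypothesis has $\liminf n^{-1}\log\beta_n(P)\ge-\Psi(\eta)$.*

*(ii) Reject (1.2) if $T_n>c_n$, where $c_n\to0$ and $g^2+(ng^d)^{-1}=o(c_n)$ with $c_n>0$. The type I error of this test tends to zero under every $Q\in\mathcal P$ with an additive Lipschitz regression. If $P$ satisfies (A4) and $m$ is not additive, then*
$$\frac1n\log\beta_n(P)\to-E_0<0 ,$$
*while every test valid on this null hypothesis has $\liminf n^{-1}\log\beta_n(P)\ge-E_0$.*

**Remark 3.4.** By a *normal model* we mean (1.1) with (A1), continuous $m$, continuous $\sigma>0$ and standard normal errors. Here $\Lambda_x^*(u)=(u-m(x))^2/(2\sigma^2(x))$, so that

$$E_0=-\log\sup_{a\in\mathcal A}E\exp\Big\{-\frac{(m-a)^2}{2\sigma^2}(X)\Big\},\qquad\psi(\lambda,a)=\log E\exp\Big\{\frac{\lambda(m-a)^2}{1-2\lambda\sigma^2}(X)\Big\}$$

for $2\lambda\max\sigma^2<1$, and $\psi=\infty$ for $2\lambda\max\sigma^2>1$. If $m$ is additive, the optimal exponent of the validation problem is therefore

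$$\Psi(\eta)=\frac{\eta}{2\max\sigma^2} \tag{3.2}$$

in every dimension.

Let $\mathcal G_\sigma$ be the set of normal models with the given $\sigma$ and with infinitely differentiable density and regression. By (A.3) below and uniform approximation, the infima in (3.1) do not change if $Q$ is restricted to $\mathcal G_\sigma$. The least favourable distributions for $E_0$ can be approximated in the same way. At a normal model, the lower bounds thus apply even to procedures which are consistent or valid only on $\mathcal G_\sigma$. Knowledge of normality, of $\sigma$ and of infinite differentiability does not improve the exponents.

Since (3.2) does not involve $d$, one may ask where the curse of dimensionality has gone. The next result answers this and gives a test whose level holds in finite samples. For $0<s\le1$ let $\mathcal H$ be the set of functions with $|m|\le1$ and $|m(x)-m(z)|\le|x-z|^s$, and put $\rho_n=n^{-s/(2s+d)}$. Related questions for a simple hypothesis in white noise were studied by Ermakov (2008).

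**Theorem 3.5.** *Consider (1.1) with normal errors, a known constant $\sigma>0$, $m\in\mathcal H$ and an arbitrary distribution of $X$. Let $\mathcal A$ consist of the additive functions in $\mathcal H$, let $M^2=\inf_{a\in\mathcal A}E(m-a)^2(X)$, $g=n^{-1/(2s+d)}$ and $0<\alpha<1$.*

*(i) There is a constant $C=C(s,d,L,\sigma,\alpha)$ such that, for all $n$ and $\eta$, the test which rejects $H$ if $\sqrt{T_n}<\sqrt\eta-C\rho_n$ has level $\alpha$. For $m\in\mathcal A$ it satisfies*
$$\beta_n\le\exp\Big\{-\frac n{2\sigma^2}\big(\sqrt\eta-2C\rho_n\big)_+^2\Big\}.$$

*(ii) Let $\eta=\eta_n\to0$ and $\eta_n/\rho_n^2\to R\in(0,\infty]$. At $m=0$ and the uniform design, every sequence of level $\alpha$ tests satisfies*
$$\limsup\frac{-\log\beta_n}{n\eta_n/(2\sigma^2)}\le1,$$
*with strict inequality if $R<\infty$.*

In this setting the exponent (3.2) can thus be attained precisely when $\sqrt\eta$ is of larger order than the rate for estimating $m$.

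We now turn to the comparison with $T_{0,n},\dots,T_{3,n}$. The first difficulty lies in the measures of additivity defined by marginal integration.

**Theorem 3.6.** *Let $P$ be a normal model, $\eta>0$ and $j\in\{1,2\}$. Then*
$$\inf\{K(Q,P):Q\in\mathcal G_\sigma,\ \tilde M_j^2(Q)>\eta\}=0 .$$
*Hence every test valid on $\{Q\in\mathcal G_\sigma:\tilde M_j^2(Q)>\eta\}$ has $n^{-1}\log\beta_n(P)\to0$. In particular, for the marginal integration fit with kernels and bandwidths as in (2.4),*
$$\frac1n\log P(T_{i,n}>\eta)\to0,\qquad i=0,\dots,3 .$$

One might hope to avoid this by truncating the fit or by choosing a better one. There is, however, a second difficulty, which is the failure of (2.3) when the smoother is evaluated at the design points. For points $z_1,\dots,z_k\in\mathbb R^d$, not necessarily distinct, let $S$ be the matrix with entries $L(z_i-z_j)/\sum_lL(z_i-z_l)$. Define

$$\gamma=\sup v^TSv,\qquad\Gamma=\sup|Sv|_2^2,$$

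where the suprema extend over all $k$, all such points and all Euclidean unit vectors $v$. These constants are finite by the covering argument of Devroye and Wagner (1980).

**Theorem 3.7.** *Let $P$ be a normal model with constant $\sigma$ and $|m|\le b$, assume (A3), and let $\eta>0$. For every estimator $\hat m_0$ with $|\hat m_0|\le b$ the following statements hold.*

*(i) $n^{-1}\log P(T_{0,n}>\eta)\to0$. If $L$ is not a positive definite function, then also $n^{-1}\log P(T_{0,n}<0)\to0$.*

*(ii) $\displaystyle\liminf\frac1n\log P(T_{1,n}>\eta)\ge-\frac{\eta}{2\sigma^2\Gamma}$. For $\hat m_0=m$ the right hand side is the limit.*

*(iii) $\displaystyle\liminf\frac1n\log P(T_{2,n}>\eta)\ge-\frac{\eta+\sigma^2}{2\sigma^2\gamma}$.*

*(iv) If $\Gamma>4$, then $\displaystyle\liminf\frac1n\log P(T_{3,n}<0)\ge-\frac{(2b+\sigma)^2}{2\sigma^2(\Gamma-2\sqrt\Gamma)}$.*

**Lemma 3.8.** *For every kernel of Section 2 we have $\sqrt\Gamma\ge\gamma\ge563/562$, and for product kernels $\gamma\ge(563/562)^d$. For the product Epanechnikov kernel*
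$$\Gamma\ge\tfrac14(3/2)^d,\qquad\gamma\ge\tfrac14(3/2)^{d/2}.$$

A ratio of exponents is the limiting ratio of the sample sizes needed for a small error probability. By (3.2) and part (ii), $T_{1,n}$ needs at least $\Gamma$ times as many observations as $T_n$ to validate an additive regression, even if the true regression is supplied as the fit. For the Epanechnikov kernel this factor exceeds 14 if $d=10$ and 800 if $d=20$.

The events $T_{0,n}<0$ and $T_{3,n}<0$ lead to acceptance of (1.2) for every nonnegative critical value. Their exponents should therefore be compared with $E_0$. For a uniform design and $m=m(x_1,x_2)$, conditioning on the other coordinates shows that $E_0$ does not depend on $d$.

**Remark 3.9.** These comparisons concern the logarithms of error probabilities. They do not affect the central limit theorems of Dette and von Lieres und Wilkau (2000), or rankings under local alternatives. For nonnormal errors, optimality refers to procedures valid on $\mathcal P$, and a procedure exploiting the independence of $\varepsilon$ and $X$ might do better. Responses with heavier than Gaussian tails are not covered.

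## A Proofs

### A.1 Preliminaries

If $\ell_n$ is the log likelihood ratio of the sample for $Q$ against $P$, then

$$P(A_n)\ge e^{-t}\,Q(A_n\cap\{\ell_n\le t\})$$

for all $t$ and all events $A_n$. The law of large numbers therefore gives

$$\liminf Q(A_n)>0\quad\Longrightarrow\quad\liminf\frac1n\log P(A_n)\ge-K(Q,P). \tag{A.1}$$

Fix $P\in\mathcal P$. By (A2) and convexity, $\Lambda_x'(t)$ is jointly continuous in $(x,t)$ and $|\Lambda_x'(t)|\le C(1+|t|)$. In particular $m$ is continuous. Moreover $\Lambda_x''$ is uniformly bounded on $[-1,1]$. Together with (A2) this gives $\Lambda_x(t)\le tm(x)+\kappa_1t^2/2$ for some $\kappa_1>0$, that is

$$\Lambda_x^*(u)\ge\frac{(u-m(x))^2}{2\kappa_1}. \tag{A.2}$$

If $Q\in\mathcal P$ has design density $p$ and regression $u$, the chain rule and the variational inequality for $K$ yield

$$K(Q,P)\ge I(p,u):=\int p\log\frac pf+\int\Lambda_x^*(u(x))\,p(x)\,dx . \tag{A.3}$$

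A *tilt* of $P$ is specified by a continuous positive density $p$ and a continuous function $\theta$. It has design density $p$, and its conditional distributions have densities $\exp\{\theta(x)y-\Lambda_x(\theta(x))\}$ with respect to those of $P$. Its cumulant function is $\Lambda_x(t+\theta(x))-\Lambda_x(\theta(x))$, so the bound on $\Lambda_x'$ shows that it belongs to $\mathcal P$. Its regression is $u(x)=\Lambda_x'(\theta(x))$. Since $\Lambda_x^*(u)=\theta u-\Lambda_x(\theta)$, a tilt gives equality in (A.3).

### A.2 Proof of Theorem 3.1

The main step shows that, up to a small error, $T_n$ is the true value of $M^2$ for a distribution in a Kullback–Leibler ball around $P$.

**Lemma A.1.** *Assume (A1)–(A3) and let $r,\delta>0$. There are events $\Omega_n$ with $\limsup n^{-1}\log P(\Omega_n^c)\le-r$ such that, for large $n$ and every sample in $\Omega_n$, some tilt $Q$ of $P$ satisfies*
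$$K(Q,P)\le r+\delta,\qquad|M(Q)-\sqrt{T_n}|\le\delta .$$

*Proof. Step 1: the events.* Since $Y$ is sub-Gaussian, $Ee^{cY^2}<\infty$ for some $c>0$. Hence there is a constant $B$ with $P(n^{-1}\sum Y_i^2>B)\le e^{-nr}$.

Let $c_0\in(0,1]$ be a small constant, chosen below. Divide $\mathcal X$ into $k=O(g^{-d})$ congruent cubes $C$ of side $1/\lceil1/(c_0g)\rceil$. Let $p_C=P(X\in C)$, let $N_C$ be the number of design points in $C$, and put $\hat p_C=N_C/n$. Let $\bar Y_C$ be the mean of the corresponding responses and $\Lambda_C$ the cumulant function of $Y$ given $X\in C$. With sums over the occupied cubes, define

$$Z_1=\sum\hat p_C\log\frac{\hat p_C}{p_C},\qquad Z_2=\sum\hat p_C\Lambda_C^*(\bar Y_C).$$

There are at most $(n+1)^k$ vectors of counts, and each has probability at most $e^{-nZ_1}$. Thus $Ee^{nZ_1}\le(n+1)^k$.

Given the cubes into which the observations fall, the variables $V_C=N_C\Lambda_C^*(\bar Y_C)$ are independent. Chernoff's bound, applied to both tails of $\bar Y_C$, gives $P(V_C>t)\le2e^{-t}$ [for these two facts see Dembo and Zeitouni (1998), Sections 2.1 and 2.2]. Hence $Ee^{(1-1/n)V_C}\le2n$, and by (A3)

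$$P(Z_1+Z_2>r)\le\{2n(n+1)\}^ke^{-(n-1)r}=e^{-nr+o(n)} .$$

We take $\Omega_n=\{Z_1+Z_2\le r,\ n^{-1}\sum Y_i^2\le B\}$.

*Step 2: the design.* For an occupied cube let $W_C(x)=N_C^{-1}\sum_{X_i\in C}W(x,X_i)$. This is a probability density, and $\hat f=\sum\hat p_CW_C$. If $\omega_L$ is the modulus of continuity of $L$, then for $z\in C$

$$|W_C(x)-W(x,z)|\le3^dg^{-d}\omega_L(c_0)\,1\{|x-z|\le2g\}. \tag{A.4}$$

The integral of the right hand side over $x$, or over $z$, is at most $\zeta=12^d\omega_L(c_0)$. Therefore

$$\bar f(x):=\sum p_CW_C(x)\le\int W(x,z)f(z)\,dz+\zeta\max f\le e^{\delta/2}f(x)$$

if $c_0$ is small and $n$ is large. The log sum inequality gives $\hat f\log(\hat f/\bar f)\le\sum\hat p_CW_C\log(\hat p_C/p_C)$. Integration yields

$$\int\hat f\log(\hat f/f)\le Z_1+\delta/2 . \tag{A.5}$$

*Step 3: replacing responses by cube means.* Put $y=\sum\hat p_CW_C\bar Y_C/\hat f$, and let $D_i(x)=W(x,X_i)-W_C(x)$ for $X_i\in C$. Then

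$$\hat f(\hat m-y)=\frac1n\sum_iD_iY_i,\qquad\frac1n\sum_i|D_i|\le2\hat f .$$

The Cauchy–Schwarz inequality gives $\hat f(\hat m-y)^2\le2n^{-1}\sum|D_i|Y_i^2$. By (A.4) we obtain on $\Omega_n$

$$\|\hat m-y\|_{\hat f}^2\le2\zeta B\le(\delta/3)^2 \tag{A.6}$$

if $c_0$ is small. We now fix $c_0$.

*Step 4: the tilt.* For $0<\tau<1$ define the continuous functions

$$p_\tau=(1-\tau)\hat f+\tau f,\qquad y_\tau=\frac{(1-\tau)\hat fy+\tau fm}{p_\tau}.$$

For a fixed sample the $y_\tau$ are uniformly bounded and converge to $y$ on $\{\hat f>0\}$ as $\tau\to0$. It follows that $M(p_\tau,y_\tau)\to M(\hat f,y)$: for the upper limit fix $a\in\mathcal A$, and for the lower limit use $p_\tau\ge(1-\tau)\hat f$. Choose $\tau$ such that the two values differ by at most $\delta/3$.

Let $w=\omega(2g)$, and let $\theta(x)$ be the unique solution $t$ of

$$\Lambda_x'(t)+2wt=y_\tau(x).$$

The function $\theta$ is continuous. Let $Q$ be the tilt specified by $p_\tau$ and $\theta$. Its regression is $u=y_\tau-2w\theta$, so

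$$\Lambda_x^*(u)+w\theta^2=\theta y_\tau-\Lambda_x(\theta)-w\theta^2 . \tag{A.7}$$

If $W_C(x)>0$, all points of $C$ lie within $2g$ of $x$, and (A2) gives $\Lambda_C(t)\le\Lambda_x(t)+w(1+t^2)$. For such cubes and all $t$,

$$t\bar Y_C-\Lambda_x(t)-wt^2\le\Lambda_C^*(\bar Y_C)+w .$$

Also $tm(x)-\Lambda_x(t)\le0$. Now $y_\tau(x)$ is the convex combination of the $\bar Y_C$ and $m(x)$ with weights $(1-\tau)\hat p_CW_C/p_\tau$ and $\tau f/p_\tau$. Inserting this into (A.7) and integrating against $p_\tau$, we find

$$\int\{\Lambda_x^*(u)+w\theta^2\}\,p_\tau\le Z_2+w .$$

By convexity, (A.5) also holds with $p_\tau$ in place of $\hat f$. Hence on $\Omega_n$

$$K(Q,P)\le r+\delta/2+w,\qquad\|u-y_\tau\|_{p_\tau}^2=4w^2\!\int\theta^2p_\tau\le4w(r+w).$$

Since $w\to0$ and $|M(p,u)-M(p,v)|\le\|u-v\|_p$, the lemma follows from (A.6) and the choice of $\tau$. □

*Consistency.* By (A3) and Bernstein's inequality, $\max_C|\hat p_C/p_C-1|\to0$ in probability. When all cubes are occupied, (A.4) gives $|\bar f-f|\le\zeta\max f+o(1)$ uniformly. As $\zeta$ is arbitrarily small, $\sup|\hat f/f-1|\to0$ in probability, and therefore $M(\hat f,m)\to M(f,m)$.

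Let $\omega_m$ be the modulus of continuity of $m$. The conditional variance of $\hat m(x)$ given the design is at most $\kappa_1\max W/(n\hat f(x))$, so

$$E\|\hat m-m\|_{\hat f}^2\le\omega_m(g)^2+\frac{\kappa_1\max W}{n}=\omega_m(g)^2+O\Big(\frac1{ng^d}\Big). \tag{A.8}$$

This proves $T_n\to M^2(P)$ in probability.

*The exponents.* Part (i), and the corresponding lower bounds in (ii), follow from consistency and (A.1).

For the upper bound let $0<\eta'<\eta$ and $0<r<J^+(\eta')$. Choose $\delta$ with $r+\delta<J^+(\eta')$ and $\sqrt{\eta'}+\delta<\sqrt\eta$. The tilt in Lemma A.1 must then satisfy $M^2(Q)\le\eta'$, so $T_n<c_n$ on $\Omega_n$ for large $n$. The lower tail is treated in the same way with $\eta'>\eta$. Thus

$$\limsup\frac1n\log P(T_n\ge c_n)\le-J^+(\eta-),\qquad\limsup\frac1n\log P(T_n\le c_n)\le-J^-(\eta+), \tag{A.9}$$

and the second inequality also holds for $\eta=0$. □

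### A.3 Proof of Theorem 3.2 and Corollary 3.3

*Part (i).* For $\lambda\ge0$ and $a\in L^2_{add}$ we first show

$$\psi(\lambda,a)=\sup_Q\{\lambda\|u-a\|_p^2-K(Q,P)\}, \tag{A.10}$$

whether $Q$ ranges over $\mathcal P$ or only over the tilts. Here $p$ and $u$ are the design density and regression of $Q$.

By (A.3) the expression in braces is at most $\int ph_{\lambda,a}-\int p\log(p/f)$, which is at most $\psi(\lambda,a)$ by Jensen's inequality.

Conversely, the range of $\Lambda_x'$ is the relative interior of the domain of $\Lambda_x^*$, and $\Lambda_x^*$ is continuous on its domain. So the supremum defining $h_{\lambda,a}$ may be restricted to $u=\Lambda_x'(t)$ with rational $t$. Maximizing over the first $k$ rationals, starting with $0$, gives a bounded measurable $\theta$ and functions $0\le h_k\uparrow h_{\lambda,a}$. For $p$ proportional to $fe^{\min(h_k,k)}$ the expression in braces is at least $\log\int e^{\min(h_k,k)}f$, which tends to $\psi(\lambda,a)$. Finally, $\theta$ and $\log p$ are almost everywhere limits of uniformly bounded continuous functions. Dominated convergence gives (A.10).

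If $M^2(Q)>\eta$, then $\|u-a\|_p^2>\eta$ for all $a\in L^2_{add}$. Hence (A.10) implies $J^+\ge\Psi$, and it remains to prove $J^+(\eta)\le r$ for $\eta<\eta^*$ and $r>\Psi(\eta)$.

Consider probability measures $\nu$ which put weights $w_j$ on finitely many tilts $Q_j$, with data $p_j,\theta_j,u_j$. Define

$$K(\nu)=\sum_jw_jK(Q_j,P),\qquad F(\nu,a)=\sum_jw_j\|u_j-a\|_{p_j}^2 .$$

*Step 1: for every $a\in L^2_{add}$ there is a $\nu$ with $K(\nu)<r$ and $F(\nu,a)>\eta$.* Otherwise the convex set of all pairs $(F(\nu,a),K(\nu))$ misses the open quadrant $\{F>\eta,\ K<r\}$. Then there are $\lambda,\mu\ge0$, not both zero, with

$$\lambda\{F(\nu,a)-\eta\}\le\mu\{K(\nu)-r\}\qquad\text{for all }\nu .$$

If $\mu>0$ we may take $\mu=1$, and (A.10) gives $\Psi(\eta)\ge r$. If $\mu=0$, then $\psi(\lambda,a)\le\lambda\eta$ for all $\lambda\ge0$, so $\Psi=\infty$ to the right of $\eta$. Both conclusions are contradictions.

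*Step 2: one $\nu$ works for all $a$.* The sets $\{a\in L^2_{add}:F(\nu,a)\le\eta\}$ with $K(\nu)<r$ are closed, convex and bounded, hence weakly compact. By Step 1 their intersection is empty, so this is already true for finitely many $\nu_1,\dots,\nu_N$. The function $\max_iF(\nu_i,\cdot)$ attains its minimum $\eta_1$, and $\eta_1>\eta$.

If the maximum of finitely many convex functions is everywhere at least $\eta_1$, then so is some convex combination of them [Fan, Glicksberg and Hoffman (1957)]. We obtain a $\nu$ with $K(\nu)<r$ and $\inf_aF(\nu,a)>\eta$.

*Step 3: replacing $\nu$ by a single tilt.* We use rapid oscillation, as in the relaxation of variational problems, in a direction which additive functions cannot follow. Put $p=\sum w_jp_j$, and divide $[0,1)$ into consecutive intervals $I_j(x)$ of lengths $w_jp_j(x)/p(x)$. Let $\chi_{jk}(x)$ indicate that the fractional part of $k(x_1+x_2)$ lies in $I_j(x)$. Define

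$$\theta^{(k)}=\sum_j\chi_{jk}\theta_j,\qquad u^{(k)}=\Lambda_x'(\theta^{(k)})=\sum_j\chi_{jk}u_j .$$

The endpoints of the intervals are continuous in $x$. Hence, as $k\to\infty$, $\chi_{jk}\to w_jp_j/p$ weakly as a function of $x_1$ with the other coordinates fixed, and likewise as a function of $x_2$. Together with convexity of $p\mapsto\int p\log(p/f)$ this gives

$$\limsup I(p,u^{(k)})\le K(\nu),\qquad\|u^{(k)}\|_p^2\to\sum_jw_j\|u_j\|_{p_j}^2 .$$

Every one dimensional marginal of $u^{(k)}p-\sum w_ju_jp_j$ integrates out $x_1$ or $x_2$, and therefore tends to zero boundedly. It follows that $\|u^{(k)}-a\|_p^2\to F(\nu,a)$, uniformly for $a$ in bounded subsets of $L^2_{add}$. The minimizing $a$ stay in such a set because the $u^{(k)}$ are uniformly bounded.

For large $k$ we thus have $M^2(p,u^{(k)})>\eta$ and $I(p,u^{(k)})<r$. Both inequalities persist when $\theta^{(k)}$ is approximated boundedly by continuous functions. Hence $J^+(\eta)\le r$.

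The convex function $\Psi$ is continuous except possibly at $\eta^*$. Under (A4) each $\Lambda_x'$ is an increasing bijection of $\mathbb R$, and the inverse is jointly continuous. Then $\Lambda_x^*(u)$ is jointly continuous, and every continuous function is the regression of a tilt. So $\Psi\le J^+<\infty$ everywhere.

*Part (ii).* It suffices to show that $K(Q_k,P)\to0$ implies $M(Q_k)\to M(P)$. By (A.2), (A.3) and Pinsker's inequality, $p_k\to f$ in $L^1$ and $\|u_k-m\|_{p_k}\to0$. Fixing $a\in\mathcal A$ gives $\limsup M(Q_k)\le M(P)$.

Suppose that $\|u_k-a_k\|_{p_k}\le c$ along a subsequence, with $a_k\in\mathcal A$. There are $\delta_k\to0$ such that the sets $G_k=\{p_k\ge(1-\delta_k)f\}$ have Lebesgue measure tending to one. The functions $b_k=a_k1_{G_k}+m1_{G_k^c}$ satisfy $\limsup\|m-b_k\|_f\le c$. A further subsequence converges weakly in $L^2$ to some $b$ with $\|m-b\|_f\le c$.

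The bounded operator from $L^2(\mathcal X)$ to $L^2(\mathcal X^2)$ given by

$$(Db)(x,z)=b(x)+(d-1)b(z)-\sum_\ell b(x_\ell,z_{\underline\ell})$$

annihilates additive functions. So $Db_k$ is bounded in $L^2$ and vanishes outside a set of measure at most $(d+2)|G_k^c|$. It follows that $Db=0$, and integration over $z$ shows $b\in L^2_{add}$. Hence $M(P)\le c$.

*Part (iii).* For $a\in\mathcal A$ let $Q_a$ be the tilt with regression $a$ and design density proportional to $fe^{-\Lambda_x^*(a)}$. Then

$$K(Q_a,P)=-\log\int e^{-\Lambda_x^*(a)}f, \tag{A.11}$$

so $J^-(0+)\le E_0$.

Conversely, let $K(Q,P)\le E_0+1$ and $\|u-a\|_p^2<\eta$ with $a\in\mathcal A$. By (A.2) we have $\|u-m\|_p^2\le2\kappa_1(E_0+1)$. Put $G=\{|u|\le B,\ |u-a|\le\eta^{1/4}\}$ and $q=\int_Gp$. Given $\delta>0$, choose $B$ large and then $\eta$ small, independently of $Q$ and $a$, such that $q\ge1-\delta$ and $\Lambda_x^*(u)\ge\Lambda_x^*(a)-\delta$ on $G$. Then $\int_Ge^{-\Lambda_x^*(u)}f\le e^{\delta-E_0}$. The log sum inequality on $G$ and on its complement gives

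$$I(p,u)\ge q(E_0-\delta)+q\log q+(1-q)\log(1-q).$$

Letting $\delta\to0$ proves (iii). □

In Corollary 3.3 the statements on the type I error follow from consistency and (A.8). The rest of (i) follows from Theorems 3.1 and 3.2 and from (A.1). In (ii) the upper bound is (A.9) with $\eta=0$. The lower bound follows from (A.1) and (A.11), since smooth additive functions are uniformly dense in $\mathcal A$. Finally, $E_0>0$ by Theorem 3.2 (ii) and (iii). □

### A.4 Proof of Theorem 3.5

*Part (i).* Note that $g^s=\rho_n$ and $g^{-d}=n\rho_n^2\ge1$. Let $R_n$ be the $\|\cdot\|_{\hat f}$ norm of the smoother $\hat m$ applied to $\varepsilon_1,\dots,\varepsilon_n$. Then

$$\|\hat m-m\|_{\hat f}\le\rho_n+\sigma R_n .$$

Given the design, $ER_n^2\le C_1\rho_n^2$ as in (A.8), and by (2.3) $R_n$ is a Lipschitz function of the errors with constant $n^{-1/2}$. Gaussian concentration yields

$$P(R_n\ge\sqrt{C_1}\rho_n+t)\le e^{-nt^2/2}. \tag{A.12}$$

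For $m\in\mathcal A$ we have $\sqrt{T_n}\le\rho_n+\sigma R_n$. This gives the bound for $\beta_n$ as soon as $C\ge1+\sigma\sqrt{C_1}$.

Now let $M^2>\eta$. Write $\|\cdot\|_n$ and $\|\cdot\|$ for the empirical and the population $L^2$ norm. For $\Delta=m-a$ with $a\in\mathcal A$, Minkowski's inequality gives $\|\Delta\|_{\hat f}\ge\|\Delta\|_n-2\rho_n$.

The mean of $n$ independent copies of a variable $V\ge0$ falls below $EV-t$ with probability at most $\exp\{-nt^2/(2EV^2)\}$. Since $|\Delta|\le2$, this implies

$$P(\|\Delta\|_n<\|\Delta\|-t)\le e^{-nt^2/8}.$$

The set $\mathcal A\subset\mathcal H$ has a $\rho_n$-net in the supremum norm with at most $\exp(C_2\rho_n^{-d/s})=\exp(C_2n\rho_n^2)$ elements [see van der Vaart and Wellner (1996), Theorem 2.7.1]. Take a union bound over the net and use (A.12), both with $t$ a large multiple of $\rho_n$. For large $C$ we obtain $\sqrt{T_n}\ge\sqrt\eta-C\rho_n$ with probability at least $1-\alpha$.

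*Part (ii).* We use the usual prior with random signs [see Ingster and Suslina (2003)]. Let $\phi\ne0$ be a product of $d$ smooth univariate functions with mean zero and compact support in $(0,1)$. Let $1/h$ be the largest integer with $h^{2s}\int\phi^2>\eta_n$. Divide $\mathcal X$ into $k=h^{-d}$ cubes $C$ with lower corners $x_C$, and put

$$m_\xi(x)=h^s\sum_C\xi_C\,\phi\big((x-x_C)/h\big),\qquad\xi_C=\pm1 .$$

If $\phi$ is scaled by a small constant, then $m_\xi\in\mathcal H$. Under the uniform design $m_\xi$ is orthogonal to all additive functions. Hence $M^2=\|m_\xi\|^2$, which exceeds $\eta_n$ and is asymptotically equivalent to it.

For fixed $\xi$, the log likelihood ratio against $m=0$ is $(1+o_P(1))\,n\eta_n/(2\sigma^2)$ under $m_\xi$. The inequality preceding (A.1) gives the first assertion.

If $R<\infty$, then $n\eta_n/(k\sigma^2)\to v\in(0,\infty)$. Take independent uniform signs, and let $V_C=\sigma^{-2}\sum_{X_i\in C}m_\xi^2(X_i)$. Since $nh^d\to\infty$, we have $E|V_C-v|\to0$. Under the mixture, its log likelihood ratio against $m=0$ is distributed as

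$$\sum_C\big\{\log\cosh(V_C+\sqrt{V_C}\,Z_C)-V_C/2\big\},$$

with standard normal $Z_C$ independent of each other and of the design. Each term has conditional variance at most $V_C$. By Chebyshev's inequality the sum equals $k\{c(v)+o_P(1)\}$, where $c(v)$ is the Kullback–Leibler divergence of $\frac12N(\sqrt v,1)+\frac12N(-\sqrt v,1)$ from $N(0,1)$.

Strict convexity gives $c(v)<v/2$. The test accepts with probability at least $1-\alpha$ under the mixture, so the same change of measure bounds the upper limit by $2c(v)/v<1$. □

### A.5 Proof of Theorem 3.6

Choose a smooth positive density $f_1$ and a smooth function $m_1$ uniformly close to $f$ and $m$. Let $B\subset\mathcal X$ be a cube of side at most $1/2$. Let $\phi\ne0$ and $\chi$ be smooth functions with values in $[0,1]$ and support in $B$, such that $\chi=1$ on the support of $\phi$. For $A>1$ let $Q_A\in\mathcal G_\sigma$ have design density and regression

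$$p=\frac{f_1\{1-(1-A^{-2})\chi\}}{Z},\qquad u=m_1+A\phi .$$

The normalizing constant satisfies $1-\int_Bf_1\le Z\le1$. Therefore

$$K(Q_A,P)\le\log\max\frac{f_1}f-\log Z+\frac{\max(m_1-m)^2+Z^{-1}\int_Bf_1}{\min\sigma^2}.$$

This can be made arbitrarily small, uniformly in $A$, by the choice of $f_1$, $m_1$ and $B$.

Outside $B$ we have $p\ge f_1$, so $p_{\underline1}\ge\frac12\min f_1$ everywhere. Also $A\int\phi p=O(1/A)$. If $\Pi$ is formed with $p$, then for $x\notin B$

$$(\Pi u-u)(x)\ge\frac A2\min f_1\int\phi(x_1,z_{\underline1})\,dz_{\underline1}-O(1).$$

The right hand side tends to infinity on a set of positive measure outside $B$. Thus $\tilde M_j^2(Q_A)\to\infty$ as $A\to\infty$, which proves the first assertion. The others follow from (A.1) and (2.4). □

### A.6 Proof of Theorem 3.7

Fix $z_1,\dots,z_k$, and let $x_0$ be the centre of $\mathcal X$. We place some observations near the points $x_0+gz_i$. All other design points are required to lie outside a cube of side $O(g)$ around $x_0$, large enough that the kernel does not connect the two groups. This requirement has probability $\exp\{-O(ng^d)\}$. Given it, the other observations are still independent, with design density at most $2\max f$ for large $n$ and with unchanged errors.

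*Part (i).* Choose the points and $v\in\mathbb R^k$ such that $\sum L(z_i-z_j)v_iv_j=\pm1$. The positive sign is always possible, and the negative sign is possible if $L$ is not positive definite.

Let $N=\lceil Ang^{d/2}\rceil$ with a constant $A$. For each $i\le k$ require that $N$ specified observations satisfy $|X-x_0-gz_i|\le\delta g$ and $Y\in[tv_i,tv_i+1]$. Their residuals differ from $tv_i$ by at most $b+1$. Fix $t$ large and $\delta$ small. For large $n$ the sum of $L((X_l-X_{l'})/g)\hat e_l\hat e_{l'}$ over distinct pairs of these observations then has the chosen sign and modulus at least $N^2$. Their contribution to $\pm T_{0,n}$ is therefore at least $A^2$.

For the other observations use $|\hat e_l|\le2b+\sigma|\varepsilon_l|$. The modulus of their contribution has conditional expectation at most $C=2\max f\,(2b+\sigma)^2$. Thus $\pm T_{0,n}\ge A^2-2C$ with probability at least

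$$\tfrac12(cg^d)^{kN}e^{-O(ng^d)}=\exp\{-O(ng^{d/2}\log(1/g))\}=e^{-o(n)},$$

where $c>0$ is a constant. Since $A$ is arbitrary, (i) follows.

*Parts (ii)–(iv).* Let $v$ be a unit vector and $t>0$. For $i\le k$ require

$$|X_i-x_0-gz_i|\le g/n,\qquad Y_i\in[t\sqrt n\,v_i,\ t\sqrt n\,v_i+1].$$

Together with the requirement on the other design points, this event has probability $\exp\{-nt^2/(2\sigma^2)+o(n)\}$. On it the smoothing matrix of the first $k$ points tends to $S$. Since $\hat m_0$ is bounded, these points contribute to $T_{1,n}$, $T_{2,n}$, $T_{3,n}$, up to $o(1)$, the amounts

$$t^2|Sv|_2^2,\qquad t^2v^TSv,\qquad t^2(1-|v-Sv|_2^2)\le-t^2\big(|Sv|_2^2-2|Sv|_2\big).$$

The other observations are treated as follows.

- Their contribution to $T_{1,n}$ is nonnegative.
- For $T_{2,n}$ use $\hat e_i(\hat e_i-\hat d_i)\ge-\hat d_i^2/4$. Given the design, $E\hat d_i^2\le\omega_m(g)^2+2\sigma^2$. By Markov's inequality their contribution is at least $-\sigma^2$ with conditional probability at least $1/3$.
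- Their contribution to $T_{3,n}$ is at most $n^{-1}\sum_{i>k}(2b+\sigma|\varepsilon_i|)^2\le(2b+\sigma)^2+o_P(1)$.

Choose $t$ just large enough to produce the respective event, and then optimize over the points and $v$. This gives the three lower bounds.

Finally let $\hat m_0=m$, and let $S$ be the matrix of the points $X_1/g,\dots,X_n/g$. Then

$$\sqrt{T_{1,n}}\le\omega_m(g)+\sigma|S\varepsilon|_2/\sqrt n .$$

Divide $\mathcal X$ into $O(g^{-d})$ cubes so small that $L((x-z)/g)\ge L(0)/2$ for $x,z$ in the same cube. If $X_i$ lies in a cube containing $N_C$ design points, then $\sum_jS_{ij}^2\le\max_jS_{ij}\le2\max L/(L(0)N_C)$. Hence, for every design, $E|S\varepsilon|_2^2=O(g^{-d})=o(n)$. The function $|S\varepsilon|_2$ has Lipschitz constant at most $\sqrt\Gamma$, and Gaussian concentration gives the matching upper bound in (ii). □

### A.7 Proof of Lemma 3.8

The inequality $\gamma^2\le\Gamma$ follows from the Cauchy–Schwarz inequality. By continuity there is a point $z$ with $L(z)=L(0)/2$. For the points $0,z,z$ the matrix $S$ has first row $(\frac12,\frac14,\frac14)$ and two rows $(\frac15,\frac25,\frac25)$. The vector $v=(9,10,10)^T$ gives

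$$\frac{v^TSv}{|v|_2^2}=\frac{281.5}{281}=\frac{563}{562}.$$

For a product kernel take the Cartesian product of such univariate configurations. Its matrix is the Kronecker product of the univariate matrices, and the quotients multiply.

For the Epanechnikov kernel we use a centre with mutually invisible neighbours. Such configurations are familiar from the theory of averaging operators [see Aldaz (2021)]. Put $4^d$ points at the origin and $3^d$ points at each of the $2^d$ corners $\{\pm\frac12\}^d$. The kernel vanishes between distinct corners and equals $(3/4)^dL(0)$ between a corner and the origin. Hence every corner point gives total weight $1/2$ to the origin.

Let $v_0$ and $v_1$ be the normalized indicator vectors of the points at the origin and at the corners. Then $v_1^TSv_0=\frac12(3/2)^{d/2}$. The bound for $\Gamma$ follows with $v=v_0$. Since $S$ has nonnegative entries, the bound for $\gamma$ follows with $v=(v_0+v_1)/\sqrt2$. □

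## References

J.M. Aldaz (2021). Kissing numbers and the centered maximal operator. J. Geom. Anal. 31, 10194-10214.

R.R. Bahadur, S.L. Zabell, J.C. Gupta (1980). Large deviations, tests, and estimates. In Asymptotic Theory of Statistical Tests and Estimation (I.M. Chakravarti, ed.), 33-64. Academic Press, New York.

A.R. Barron (1989). Uniformly powerful goodness of fit tests. Ann. Statist. 17, 107-124.

I.A. Canay, T. Otsu (2012). Hodges–Lehmann optimality for testing moment conditions. J. Econometrics 171, 45-53.

S.B. Chatla (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

A. Dembo, O. Zeitouni (1998). Large Deviations Techniques and Applications, 2nd ed. Springer, New York.

H. Dette (1999). A consistent test for the functional form of a regression based on a difference of variance estimators. Ann. Statist. 27, 1012-1040.

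H. Dette, C. von Lieres und Wilkau (2000). Testing additivity by kernel based methods – what is a reasonable test? Preprint of July 20, 2000, whose numbering we use. Published in Bernoulli 7 (2001), 669-697.

L. Devroye, T.J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann. Statist. 8, 231-239.

M.S. Ermakov (2008). Nonparametric hypothesis testing with small type I or type II error probabilities. Probl. Inf. Transm. 44, 119-137.

K. Fan, I. Glicksberg, A.J. Hoffman (1957). Systems of inequalities involving convex functions. Proc. Amer. Math. Soc. 8, 617-622.

W. González Manteiga, R. Cao (1993). Testing the hypothesis of a general linear model using nonparametric regression estimation. Test 2, 161-188.

P.L. Gozalo, O.B. Linton (2001). Testing additivity in generalized nonparametric regression models with estimated parameters. J. Econometrics 104, 1-48.

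W. Härdle, E. Mammen (1993). Comparing nonparametric versus parametric regression fits. Ann. Statist. 21, 1926-1947.

J.L. Hodges, E.L. Lehmann (1956). The efficiency of some nonparametric competitors of the t-test. Ann. Math. Statist. 27, 324-335.

Y. Hong, Y.-J. Lee (2013). A loss function approach to model specification testing and its relative efficiency. Ann. Statist. 41, 1166-1203.

Yu.I. Ingster, I.A. Suslina (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

W.C.M. Kallenberg, S. Kourouklis (1992). Hodges–Lehmann optimality of tests. Statist. Probab. Lett. 14, 31-38.

L. Kania, T. Manole, L. Wasserman, S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

A.D.M. Kester, W.C.M. Kallenberg (1986). Large deviations of estimators. Ann. Statist. 14, 648-664.

Y. Kitamura (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. Econometrica 69, 1661-1672.

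L. Lei (2006). Large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for reversible Markov processes. Bernoulli 12, 65-83.

D. Louani (2000). Large deviations for the $L_1$-distance in kernel density estimation. J. Statist. Plann. Inference 90, 177-182.

D. Louani, S.M. Ould Maouloud (2007). Un principe fonctionnel de grandes déviations en estimation non-paramétrique. C. R. Acad. Sci. Paris, Ser. I 344, 645-650.

E. Mammen, O.B. Linton, J.P. Nielsen (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 27, 1443-1490.

C.J. Stone (1985). Additive regression and other nonparametric models. Ann. Statist. 13, 689-705.

G. Tusnády (1977). On asymptotically optimal tests. Ann. Statist. 5, 385-393.

A.W. van der Vaart, J.A. Wellner (1996). Weak Convergence and Empirical Processes. Springer, New York.

J.X. Zheng (1996). A consistent test of functional form via nonparametric estimation techniques. J. Econometrics 75, 263-289.
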